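# A Chernoff Threshold For Counting Communities By Block-Wise Tests In Dense Planted Partition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering a network requires a rule for deciding when there are enough clusters. Jha, Li and Barnett (2025) proposed to stop as soon as every estimated block passes a test for being an Erdős–Rényi graph. For dense stochastic block models with $n$ nodes and $K=O(n^{1/4-\tau})$ communities, they state that this rule is consistent, assuming of the clustering method only that it is correct when given the true $K$. We determine how far a guarantee of this kind can be extended, for any test that sees only the estimated blocks. We work with equal communities and fixed edge probabilities $0<q<p<1$.

The sharp limit is $K=\sqrt{nI/\log n}$, where $I$ is the Chernoff information between $\mathrm{Bernoulli}(p)$ and $\mathrm{Bernoulli}(q)$. Below it, a scan test rejects every under-fitted partition. Above it, the network can be cut into fewer than $K$ blocks that are jointly close in total variation to independent Erdős–Rényi graphs. For tests that run in polynomial time, the limiting exponent drops from $1/2$ to $1/3$, assuming the planted clique hypothesis for polynomial-size circuits. Both lower bounds concern the least favorable consistent clustering method.

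## 1 Introduction

### 1.1 Motivation

In single-cell RNA sequencing and other applications of network clustering, the number of groups is unknown. A natural rule is to refine the clustering until every group looks homogeneous. Jha et al. (2025) [12] formalized this rule as a sequential multiple test (SMT). For $k=1,2,\ldots$, SMT divides the network into $k$ blocks and uses the second eigenvalue of each block to test whether it is Erdős–Rényi (ER). It discards all edges between blocks.

The method rests on identifying the number of communities with the smallest number of ER blocks. However, the blocks are selected after looking at the network. When there are many communities, a block can borrow a few nodes from each of them, and those nodes can be chosen to resemble noise. We ask at what point the identification fails, whichever statistic replaces the second eigenvalue.

### 1.2 Stochastic Block Models

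The stochastic block model (SBM) is due to Holland et al. (1983) [10]. We use its simplest assortative form, the planted partition model. For fixed edge probabilities and known $K$, Chen and Xu (2016) [6] showed that exact recovery is possible for $K\le cn/\log n$, and in polynomial time for $K\le c\sqrt n$. Both of our thresholds therefore lie in a range where recovery is easy.

### 1.3 Testing the Number of Communities in SBM

The related work falls into three groups: i) tests on the whole network, ii) tests within blocks, and iii) lower bounds.

In the first group, Lei (2016) [15] obtained a Tracy–Widom null law for $K=O(n^{1/6-\tau})$. He also proved a power bound, valid for any under-fitted clustering, that diverges when $K=o(n^{1/4})$. Null laws for larger $K$ were obtained by Wu and Hu (2024) [20], for $K=o(\sqrt n)$, and by Hu et al. (2021) [11], for $K=o(n/\log^2n)$. Wu et al. (2026) [21] give a recent spectral test for diverging $K$. Jin et al. (2023) [13] control under-fitting, for fixed $K$, by proving that one particular clustering method does not split communities.

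In the second group, Bickel and Sarkar (2016) [4] recursively split a network until each part passes an ER test. SMT tests all blocks of a given partition together. Its rate $n^{1/4-\tau}$ is the largest that we know to have been stated for this group.

In the third group, Jin et al. (2023) [13], Rush et al. (2023) [18] and Kothari et al. (2023) [14] study the difficulty of distinguishing whole networks with different numbers of communities. Such arguments do not apply near our thresholds, where the whole network reveals $K$ to a simple eigenvalue count.

For dense planted partition models, this paper makes three contributions. i) We find the smallest number of ER blocks, with its leading constant. It equals $K$ up to $K=\sqrt{nI/\log n}$ and is smaller beyond. ii) We give a block-wise test that attains this limit without knowing $p$, $q$ or $K$. iii) Assuming the planted clique hypothesis, we show that no efficient block-wise test rejects all under-fitted partitions when $K\ge n^{1/3+\epsilon}$, and that this exponent is tight.

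*Organization of the Paper.* Section 2 gives the model, the definitions and the scan test. Section 3 states the results and compares them with earlier work. Section 4 discusses their scope. All proofs are in the Supplement that follows Section 4.

## 2 Preliminaries

### 2.1 Stochastic Block Model

We make the following assumption throughout.

**A1 (Dense planted partition).** There are $K$ communities of $N=n/K$ nodes each. Edges are independent, with probability $p$ within communities and $q$ between them, where $0<q<p<1$ are fixed.

Let $A$ be the adjacency matrix and $G(s,u)$ the ER law on $s$ nodes with edge probability $u$. Put $\ell=\log n$. The edge density of a node set $X$ is $d(X)$. A quantity is *negligible* if it is $O(n^{-a})$ for every fixed $a$. Constants $c,C$ may depend on fixed parameters.

Let $D(r\|u)=r\log\frac ru+(1-r)\log\frac{1-r}{1-u}$. For $0<\beta<1$, define

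$$
\Gamma_\beta=\min_{q\le r\le p}\max\Big\{\frac{D(r\|p)}{1-\beta},\frac{D(r\|q)}{\beta}\Big\},
\qquad k_{\rm ER}=\frac{\Gamma_\beta N}{2\log n}. \tag{1}
$$

The minimum is attained at the unique $r\in(q,p)$ where the two terms agree. From now on, $r$ denotes this point. For $\beta=1/2$, the common value $I=D(r\|p)=D(r\|q)$ is the Chernoff information, and $k_{\rm ER}=IN/\log n$.

### 2.2 Block Tests

The *blocks* of a partition $V_1,\ldots,V_k$ are the induced graphs $A[V_1],\ldots,A[V_k]$, regarded as unlabelled graphs.

**Definition 2.1 (Block test).** A block test accepts or rejects a partition as a function of its list of blocks. It has *level* $\alpha$ if it accepts independent ER graphs with $n$ nodes in total with probability at least $1-\alpha-o(1)$, uniformly in their number, sizes and edge probabilities. It is *efficient* if it is computed by circuits of polynomial size.

A block test may examine all blocks jointly. It need not be a Bonferroni combination of separate tests.

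**Definition 2.2 (Consistent clustering; [12, 15]).** A possibly randomized clustering method $\hat g(A,k)$ returns a partition into $k$ blocks. It is consistent for a given sequence of models if $\hat g(A,K)$ is the true partition with probability tending to one.

A test and a clustering method define the sequential estimate

$$
\hat K=\min\{k:\text{the test accepts }\hat g(A,k)\}. \tag{2}
$$

### 2.3 Main Idea

The following heuristic explains (1). Suppose $K=n^\beta$, and form a block by taking a *cell* of $m$ nodes from each community. Cells of density $r<p$ can be found inside a community if $mD(r\|p)<2\log N$. Sets of this size and density also occur by chance in $G(Km,q)$ if $mD(r\|q)<2\log K$. The best choice of $r$ allows $m\approx2\log n/\Gamma_\beta$, which gives $N/m\approx k_{\rm ER}$ blocks.

This calculation only hides one cell. Together, the $K$ cells contribute about $Km^2$ extra edges, while the standard deviation of the edge count is about $Km$. Other statistics are biased too. Our main step is to show that, after a batch of cells has been added, a single suitably chosen node removes the bias in every statistic at once. The SBM contains many candidates for this node, so we can find it by rejection sampling.

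### 2.4 Sequential Scan Test

**Algorithm 1.**

1. Set $k=1$.
2. Compute $\hat g(A,k)$. Every block with fewer than $\ell^4$ nodes passes.
3. A block with $s\ge\ell^4$ nodes passes if some $u\in[0,1]$ satisfies both of the following.
   - **(T1)** Every degree in the block is within $s/\ell$ of $us$.
   - **(T2)** Every subset $X$ of the block with $x\ge2$ nodes has $\binom x2D(d(X)\|u)\le x\log s+3\ell$.
4. If all blocks pass, return $k$. Otherwise increase $k$ by one and go to Step 2.

Condition (T2) is a scan statistic of the kind studied by Arias-Castro and Verzelen (2014) [1]. We do not claim that it can be checked efficiently.

## 3 Main Results

### 3.1 Asymptotic Null and Power

**Theorem 3.1 (Scan test).** The test in Algorithm 1 rejects independent ER blocks with probability $O(n^{-2})$. Under A1, the following hold with probability tending to one.

i) If $K\le\sqrt n/\ell^2$, it rejects every partition into $k<K$ blocks.

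ii) If $\log K/\log n\to\beta\in[1/2,1)$ and $\epsilon\in(0,1)$ is fixed, it rejects every partition into $k<\min\{K,(1-\epsilon)k_{\rm ER}\}$ blocks.

The proof is in Section S.1. The conclusion holds for all partitions simultaneously, so the clustering method may depend on $A$ in any way.

### 3.2 Statistical Lower Bound

**Theorem 3.2 (Partition into ER blocks).** Assume A1 and $\log K/\log n\to\beta\in[1/2,1)$. Fix $\epsilon\in(0,1)$. For large $n$, a randomized rule that uses $A$ and the true communities produces a partition into $k\le(1+\epsilon)k_{\rm ER}$ blocks. The number $k$ and the sizes $s_1,\ldots,s_k$ are deterministic, and

$$
d_{\rm TV}\Big(\mathrm{Law}\big(A[V_1],\ldots,A[V_k]\big),\ \bigotimes_{j=1}^kG(s_j,q)\Big)
$$

is negligible, where all graphs are unlabelled.

The proof is in Sections S.2 and S.3. By Theorems 3.1 and 3.2, the smallest number of ER blocks is $\min\{K,(1+o(1))k_{\rm ER}\}$. At that number, one partition passes every level $\alpha$ test with probability at least $1-\alpha-o(1)$. Below it, one test rejects every partition.

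### 3.3 Computational Lower Bound

Efficient tests fail much earlier. We use the planted clique hypothesis at density $q$, see Hajek et al. (2015) [8], in the following form.

**A2 (Planted clique).** For every $\delta>0$ and $\kappa\le M^{1/2-\delta}$, randomized circuits of polynomial size have advantage $o(1)$ in distinguishing $G(M,q)$ from $G(M,q)$ with a clique planted on $\kappa$ uniformly chosen nodes.

**Theorem 3.3 (Efficient tests).** Assume A1, A2 and $K\ge n^{1/3+\epsilon}$ for a fixed $\epsilon>0$. For large $n$, a randomized rule that uses $A$ and the true communities produces a partition into at most $5n^{1/3}$ blocks, of deterministic number and sizes $s_j$. Every efficient block test accepts it with the same probability, up to $o(1)$, as it accepts independent graphs $G(s_j,q)$.

The proof is in Section S.4. A routine eigenvalue bound shows that the exponent cannot be lowered.

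**Proposition 3.4.** Let a block with $s\ge2$ nodes fail when its second largest adjacency eigenvalue exceeds $C_0\sqrt{s+\ell}$, where $C_0$ is a large absolute constant. This efficient test rejects independent ER blocks with probability $O(n^{-2})$. Under A1, there is $c>0$ such that for $K\le cn^{1/3}$ it rejects every partition into fewer than $K$ blocks, with probability tending to one.

### 3.4 Limits of Consistency

**Corollary 3.5.** Assume A1, and suppose that a consistent clustering method exists. Fix $\epsilon\in(0,1)$.

i) If $K\le(1-\epsilon)\sqrt{nI/\log n}$, Algorithm 1 has $P(\hat K=K)\to1$ for every consistent clustering method.

ii) If $K\ge(1+\epsilon)\sqrt{nI/\log n}$, there is a consistent clustering method for which every level $\alpha$ block test has $P(\hat K<K)\ge1-\alpha-o(1)$.

iii) If $K\le cn^{1/3}$, the conclusion of i) holds for an efficient test. Under A2, if $K\ge n^{1/3+\epsilon}$, the conclusion of ii) holds for efficient tests.

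The proof is in Section S.5. All blocks in our constructions have at least $n^{1/3}$ nodes. Hence the lower bounds only need the test to hold its level on large ER blocks with edge probability $q$.

### 3.5 Comparisons

#### 3.5.1 Methodological Comparison

Theorem 3.2 is related to graph coloring. As $q\to0$, formula (1) becomes the chromatic number of $G(N,p)$ found by Bollobás (1988) [5]. Our cells obey a flatness condition like that of Balister et al. (2019) [2], who located the largest subgraph of a given density. We expose edges gradually, as in Grimmett and McDiarmid (1975) [7]. Bapst et al. (2017) [3] proved contiguity for planted colorings of sparse graphs with a fixed number of colors. Here polynomially many cells must cover almost every node, with negligible error in total variation. The new ingredient is the correction by a single node in Lemma S.2.

Theorem 3.3 builds on Nagda and Raghavendra (2025) [16]. Under the planted clique hypothesis, they showed that efficient tests gain essentially nothing over low-degree polynomials, and that a single clique can be hidden up to an arbitrarily small inverse polynomial advantage. Lemma S.3 is a version of their result. Kothari et al. (2023) [14] hid many cliques from low-degree tests by cancelling subgraph counts. These works are free to design the graph. We must also find our graphs as disjoint induced subgraphs that cover a given SBM, which is the role of Lemma S.5.

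#### 3.5.2 Theoretical Comparison

Under A1, Corollary 3.5 raises the rate $n^{1/4-\tau}$ of [12] to its limit. It also measures the cost of discarding edges between blocks. Since $\|A-EA\|=O(\sqrt n)$ with high probability, counting the eigenvalues of $A$ above $C\sqrt n$ recovers $K$ whenever $K\le c\sqrt n$. Thus a simple efficient method on the whole network succeeds beyond the limit for all block tests.

## 4 Discussion

In dense planted partition models, counting ER blocks is the same as counting communities up to $K=\sqrt{nI/\log n}$, and no further. Under A2, efficient tests can use this equivalence only up to exponent $1/3$.

Our lower bounds do not say that a particular method, such as spectral clustering, returns the partitions constructed here. We also do not claim that these partitions can be found efficiently. The bounds show that a guarantee beyond these limits must either use edges between blocks or restrict the clustering at under-fitted values of $k$, as in [13]. Sparse networks and unequal communities are not treated.

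## Supplement

### S.1 Proofs of Theorem 3.1 and Proposition 3.4

**Level of the scan test.** In $G(s,u)$, use the true $u$. By Hoeffding's inequality, (T1) fails with probability at most $2se^{-\ell^2}$. Chernoff's bound gives $P\{\binom x2D(d(X)\|u)>y\}\le2e^{-y}$, so (T2) fails with probability at most $2sn^{-3}$. Summing over blocks gives $O(n^{-2})$.

**Structure of passing blocks.** The following holds with probability tending to one.

**(E1)** Every set $X$ of at least $\ell^2$ nodes has $|d(X)-Ed(X)|\le2/\sqrt\ell$.

Indeed, a given set of size $x$ fails with probability at most $2e^{-4x(x-1)/\ell}\le2n^{-3x}$. Assume (E1), and consider an accepted partition into $k<K$ blocks. All $o(1)$ terms below are uniform over such partitions.

Call a block *small* if it has fewer than $\ell^4$ nodes. Call any other block *pure* if it has at least $\ell^2$ nodes from some community, and *mixed* otherwise. In a block that is not small, (T2) and Pinsker's inequality give $d(X)=u+o(1)$ whenever $|X|\ge\ell^2$.

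In a mixed block, only a fraction $o(1)$ of pairs lie within communities. Hence $u=q+o(1)$.

In a pure block, $u=p+o(1)$. Only one community, the *owner*, has at least $\ell^2$ nodes in it. Otherwise the union of two sets of size $\lceil\ell^2\rceil$ from different communities would have density $(p+q)/2+o(1)$.

Since $k<K$, the communities that own no block outnumber the small blocks. So one of them, say $a$, has fewer than $\ell^4$ nodes in small blocks altogether. It has fewer than $\ell^2$ nodes in each other block. Thus $N\le\ell^4+K\ell^2$, which is impossible if $K\le\sqrt n/\ell^2$. This proves i).

**The sharp constant.** Put $x=\lceil2(1+\epsilon)\ell/\Gamma_\beta\rceil$, so that

$$
xD(r\|p)\ge2(1+\epsilon)(1-\beta)\ell,\qquad xD(r\|q)\ge2(1+\epsilon)\beta\ell. \tag{3}
$$

With probability tending to one, every set $X$ of $x$ nodes from one community satisfies:

**(E2)** $d(X)\ge r$.

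**(E3)** At most $\ell^2$ nodes outside that community have $rx$ or more neighbors in $X$.

The failure probability for (E2) is at most $KN^x\exp\{-\binom x2D(r\|p)\}=o(1)$. For (E3), outside nodes qualify independently, each with probability at most $e^{-xD(r\|q)}\le n^{-1-\epsilon}$, because $\beta\ge1/2$. The failure probability is at most $n^xn^{-\epsilon\ell^2}=o(1)$.

Suppose that a block of size $s\ge\ell^4$ contains a set $X$ of $x$ nodes from $a$. If the block is pure, (T1) shows that the degrees in $X$ sum to at least $(p-o(1))xs$. By (E3), they sum to at most $rxs+2\ell^2x$. This contradicts $r<p$.

If the block is mixed, (E2) and (3) give

$$
\binom x2D(d(X)\|u)\ge(1+\epsilon-o(1))\beta x\ell .
$$

Then (T2) forces $s>n^{\beta(1+\epsilon/2)}$. There are at most $n^{1-\beta-\beta\epsilon/2}$ blocks this large, and together they hold $o(N)$ nodes of $a$. Therefore $N\le o(N)+kx$, and

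$$
k\ge(1-o(1))\frac{k_{\rm ER}}{1+\epsilon}>(1-\epsilon)k_{\rm ER}.
$$

This proves ii). ∎

**Proof of Proposition 3.4.** The adjacency matrix $H$ of $G(s,u)$ has $\lambda_2(H)\le\|H-EH\|$. This norm is at most $C(\sqrt s+y)$ with probability at least $1-4e^{-y^2}$, by [19, Corollary 4.4.8]. Taking $y^2=3\ell$ gives the level.

Now assume (E1), and take an accepted partition into $k<K$ blocks. Mark one most frequent community in each block. Some community is never marked. Let it have $x_j$ nodes in block $j$.

If $x_j\ge\ell^2$, take these nodes and $x_j$ nodes of the marked community. By (E1), the compression of $A[V_j]$ to their two normalized indicator vectors is $x_j\left(\begin{smallmatrix}p&q\\q&p\end{smallmatrix}\right)+o(x_j)$. Interlacing gives $\lambda_2(A[V_j])\ge x_j(p-q)/2$. By Cauchy–Schwarz,

$$
N=\sum_jx_j\le K\ell^2+\frac{2C_0}{p-q}\sqrt{K(n+K\ell)} .
$$

This is impossible for $K\le cn^{1/3}$ with $c$ small. ∎

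### S.2 Correction by a Single Node

Under an ER law with edge probability $u$, put $\chi_e=(X_e-u)/\sqrt{u(1-u)}$. The products $\chi_S=\prod_{e\in S}\chi_e$ over edge sets $S$ form an orthonormal basis. Let $V(S)$ be the set of endpoints of $S$, and $v(S)=|V(S)|$. For $f=\sum_S\hat f(S)\chi_S$, write $f_v$, $f_{\le v}$ and $f_{>v}$ for the parts with the indicated values of $v(S)$.

We use hypercontractivity [17, Chapter 10]: a polynomial of degree at most $j$ satisfies

$$
\|f\|_a\le C(a,j,u)\|f\|_2\qquad(2\le a<\infty). \tag{4}
$$

In particular, a polynomial of bounded degree and polynomially small norm exceeds a fixed constant with negligible probability.

Put $m=\lfloor(2-\epsilon)\ell/\Gamma_\beta\rfloor$ and $b=\lceil\ell^2\rceil$. Call a graph on $m$ nodes *flat* if, for all $j$, every set of $j$ nodes spans a number of edges within $jm^{2/3}$ of $r\binom j2$. By Hoeffding's inequality, $G(m,r)$ is flat with probability at least $1-2^{m+1}e^{-4m^{4/3}}\ge1/2$. Let $\Lambda$ be $G(m,r)$ conditioned to be flat. This is the law of a cell.

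**Lemma S.1.** For $u\in\{p,q\}$, the marginal of $\Lambda$ on $j\ge1$ nodes has density at most $\exp\{j^2D(r\|u)/2+Cjm^{2/3}\}$ with respect to $G(j,u)$.

*Proof.* The marginal is at most twice $G(j,r)$. At a graph with $y$ edges, the log density of $G(j,r)$ with respect to $G(j,u)$ is

$$
\binom j2D(r\|u)+\Big(y-r\binom j2\Big)\log\frac{r(1-u)}{u(1-r)} .
$$

Flatness bounds the second term. ∎

A *round* with parameter $u$ and weight $w$ enlarges a graph on $s$ nodes in two steps.

1. Add $b$ independent cells with law $\Lambda$. Join every new pair that is not inside a cell independently with probability $u$. Call the result $H$. It has $t=s+bm$ nodes.
2. Add one node, whose neighborhood $\xi\in\{0,1\}^t$ has conditional law proportional to $w(H,\xi)\,\mathrm{Bernoulli}(u)^{\otimes t}(\xi)$.

**Lemma S.2.** Fix $u\in\{p,q\}$ and $\delta\in(0,1)$. Suppose that $s\le n$ and $e^{mD(r\|u)/2}\le s^{1-\delta}$. There is a weight $w$, invariant under relabelling and with values in $[1/2,3/2]$, such that the round sends $G(s,u)$ to an unlabelled graph at negligible total variation distance from $G(t+1,u)$. The bound is uniform in $s$.

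*Proof.* The hypothesis implies $s\ge n^c$. Relabel $H$ uniformly, and let $1+h$ be its density with respect to $G(t,u)$. Norms and probabilities in this proof refer to the ER law.

*Step 1: the size of the bias.* We have $1+h=E_\pi L_\pi$, where $\pi$ is a uniform placement of the cells and $L_\pi$ is the density given $\pi$. For a set $U$ of $v$ nodes, let a superscript $U$ denote projection onto the $\chi_S$ with $V(S)=U$.

The projection $L_\pi^U$ vanishes unless the cells cover $U$, which has probability at most $(bm/t)^v$. It is also a projection of the marginal density of $L_\pi$ on $U$. The squared $L^2$ norm of a density is at most its supremum, and this marginal factors over the cells. So Lemma S.1 gives

$$
\|L_\pi^U\|_2^2\le\exp\{v\min(v,m)D(r\|u)/2+Cvm^{2/3}\}.
$$

Apply Minkowski's inequality in $\pi$, and sum over the at most $t^v$ orthogonal components. Uniformly in $v$,

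$$
\|h_v\|_2^2\le\Big(t^{-1+o(1)}e^{\min(v,m)D(r\|u)/2}\Big)^v .
$$

For $2\le v\le4/\delta$, the right side is $t^{-v+o(1)}$. For $v>4/\delta$, it is at most $t^{-(\delta-o(1))v}$. Thus, for large $n$,

$$
t\|h_v\|_2^2\le t^{-\delta v/2}\qquad\text{for all }v\ge2. \tag{5}
$$

*Step 2: an exact signed correction.* The coefficient $\hat h(S)$ depends only on the isomorphism type of $S$, and vanishes if $v(S)>bm$. It therefore extends to edge sets on $[t+1]$. Define

$$
f=-\sum_{S:\ t+1\in V(S)}\frac{t+1-v(S)}{v(S)}\,\hat h(S)\chi_S .
$$

Every term contains an edge at the new node, so $E[f\mid H]=0$.

Among the copies in $[t+1]$ of a type with $v$ nodes, those that contain node $t+1$ and those that avoid it are in the ratio $v:(t+1-v)$. This has two consequences. First, the average of $1+h+f$ over all permutations of $[t+1]$ is exactly $1$. Second,

$$
\|f_v\|_2^2=\frac{t+1-v}{v}\|h_v\|_2^2\le t^{-\delta v/2}. \tag{6}
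$$

*Step 3: positivity.* Let $\mathcal E=\{|h|>1/2\}\cup\{|f|>1/4\}$, and fix $v_0$. By (4), (5) and (6), $|h_{\le v_0}|$ and $|f_{\le v_0}|$ exceed $1/8$ with negligible probability. By Chebyshev's inequality, $|h_{>v_0}|$ and $|f_{>v_0}|$ do so with probability $O(t^{-\delta v_0/2})$. Since $v_0$ is arbitrary, $P(\mathcal E)$ is negligible.

Let $w$ be $1+f/(1+h)$ clipped to $[1/2,3/2]$, with $w=1$ where $1+h=0$. Then

$$
|(1+h)w-(1+h+f)|\le|f|\mathbf 1_{\mathcal E}.
$$

The output of the round has density $(1+h)w/\bar w$, where $\bar w=E[w\mid H]$. Since $E[f\mid H]=0$,

$$
\|(1+h)w/\bar w-(1+h)w\|_1=E\big[(1+h)|1-\bar w|\big]\le E|f|\mathbf 1_{\mathcal E}.
$$

So the output density is within $2\|f\|_2P(\mathcal E)^{1/2}$ of $1+h+f$ in $L^1$. Averaging over permutations does not increase this distance, and it sends $1+h+f$ to $1$. ∎

A round is a Markov kernel on unlabelled graphs. Errors therefore add over successive rounds, and remain negligible over at most $n$ rounds.

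### S.3 Proof of Theorem 3.2

We use Lemma S.2 twice, first to cut communities into cells and then to assemble cells into blocks. By the choice of $m$,

$$
e^{mD(r\|p)/2}\le n^{(1-\epsilon/2)(1-\beta)},\qquad e^{mD(r\|q)/2}\le n^{(1-\epsilon/2)\beta}.
$$

Hence the lemma applies with $\delta=\epsilon/4$, for $u=p$ when $s\ge N/\ell^2$, and for $u=q$ when $s\ge K/\ell^2$.

**Step 1: cutting the communities.** Put $j_0=\lfloor(N-N/\ell^2)/(bm+1)\rfloor$. Start from $G(N-j_0(bm+1),p)$, apply $j_0$ rounds with $u=p$, and relabel uniformly. The result is at negligible distance from $G(N,p)$. It comes with a list of $k_1=bj_0\le N/m$ disjoint cells, whose graphs are independent with law $\Lambda$. Call the other nodes *spare*. Their number lies between $N/\ell^2$ and $2N/\ell^2$.

In each actual community, draw a list of cells from its conditional law given the graph in this construction. Use any list if that law is undefined. At negligible cost in total variation, we may now assume that all $Kk_1$ cell graphs are independent with law $\Lambda$. They are independent of the edges between communities, none of which has been examined.

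**Step 2: assembling $k_1$ blocks.** Put

$$
s_0=\lceil K/\ell^2\rceil,\qquad j_1=\Big\lfloor\frac{K-s_0}{b+1}\Big\rfloor,\qquad K'=K-bj_1 .
$$

Then $s_0+j_1\le K'=O(K/\ell^2)$. For block $i$, call communities $(i-1)K'+1,\ldots,iK'$, taken modulo $K$, its *helpers*. A helper supplies at most one spare node. Each of the other $bj_1$ communities supplies the next unused cell in its list. A community is a helper at most $\lceil k_1K'/K\rceil=O(N/\ell^3)$ times, so it always has at least $N/(2\ell^2)$ unused spare nodes.

Start the block with $s_0$ spare nodes from distinct helpers. Then perform $j_1$ rounds with $u=q$, as follows. Add $b$ cells, and expose all edges of the enlarged graph $H$. Take a helper not yet used for this block, and try its unused spare nodes one at a time. For each candidate, expose its edges $\xi$ to $H$, and accept it with probability $2w(H,\xi)/3$.

This probability lies in $[1/3,1]$. So the chance of rejecting all candidates is negligible, and in that case we take the last one. Rejected candidates remain available for later blocks.

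We check that each edge is unexamined when it is needed. Every pair exposed while building a block has an endpoint in that block. Thus all pairs between communities among the unused nodes are still unexposed when the block is complete. Within one block, each community is visited at most once, so no pair is exposed twice.

Newly exposed edges are therefore independent $\mathrm{Bernoulli}(q)$ variables given the past, and an accepted candidate has exactly the law required by the round. By Lemma S.2, the $k_1$ blocks are jointly at negligible distance from independent ER graphs with edge probability $q$.

**Step 3: the remaining nodes.** Each community has $O(N/\ell^3)$ unused cells, and hence at most $k_2=\lceil CN/\ell^2\rceil$ unused nodes. List the unused nodes community by community, and deal them cyclically into $k_2$ blocks. Each such block has at most one node from each community, and its edges are unexposed. These blocks are exactly independent ER graphs with edge probability $q$, and they are independent of the earlier blocks.

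All block sizes are deterministic. Finally, $k_1+k_2\le(1+o(1))k_{\rm ER}/(1-\epsilon/2)\le(1+\epsilon)k_{\rm ER}$. ∎

### S.4 Proof of Theorem 3.3

Put $s=\lceil n^{2/3}\rceil$ and $\delta=\min(\epsilon/2,1/10)$. We construct a random graph on $[s]$ with a hidden coloring. We show that it fools efficient tests, and then that it can be extracted from the SBM with one community for each color.

Let $Q=G(s,q)$ and $\sigma=\sqrt{q(1-q)}$. Put

$$
M=\lceil s^{1+\delta}\rceil,\qquad\kappa=\lfloor\sqrt s\rfloor,\qquad\rho=\kappa/M\sim s^{-1/2-\delta},\qquad v_0=\lceil21/\delta\rceil .
$$

A *planting of strength* $y\in[q,1]$ draws the intersection $B$ of $[s]$ with a uniform $\kappa$-subset of $[M]$. It then independently redraws every pair that meets $B$, with edge probability $y$ inside $B$ and $q$ otherwise. Applied to $Q$, it gives a density $1+h^y$ with

$$
\hat h^y(S)=P\{V(S)\subseteq B\}\Big(\frac{y-q}{\sigma}\Big)^{|S|},\qquad P\{V(S)\subseteq B\}\le\rho^{v(S)} \tag{7}
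$$

for $S\ne\emptyset$. We identify a randomized circuit with its acceptance probability. Real constants in circuits are rounded to polynomially many bits, which causes negligible error.

**Lemma S.3 (after [16]).** Assume A2 and fix a polynomial size bound. For large $s$, every circuit $\phi$ within that bound and every $y\in[q,1]$ satisfy $|E_Q[h^y_{>v_0}\phi]|\le s^{-10}$.

*Proof.* We use random induced subgraphs, as in Hirahara and Shimizu (2024) [9]. Suppose the bound fails for infinitely many $s$.

Before applying $\phi$, keep each pair with probability $(y-q)/(1-q)$, and otherwise redraw it from $\mathrm{Bernoulli}(q)$. By (7), this reduces the problem to $y=1$. Put $\Delta=E_Q[h^1_{>v_0}\phi]$, so $|\Delta|>s^{-10}$. For a graph $Y$ on $[M]$, define

$$
\Psi(Y)=E_\iota\,\phi_{>v_0}(Y\circ\iota),
$$

where $\iota:[s]\to[M]$ is a uniform injection. For a fixed $J\subseteq[M]$, let $\Psi^J$ be $\Psi$ with all pairs inside $J$ set to one. We view it as a function of $Y\sim G(M,q)$.

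Fixing coordinates cannot increase $v(S)$. Hence $(\Psi^J)_{>v_0}=E_\iota(\phi^J_\iota)_{>v_0}$, where $\phi^J_\iota$ is the same restriction of $\phi(Y\circ\iota)$. The coefficient $\hat\phi^J_\iota(S)$ vanishes unless the image of $\iota$ contains $V(S)$, which has probability at most $(s/M)^{v(S)}$. Cauchy–Schwarz in $\iota$ and Parseval's identity give

$$
\|(\Psi^J)_{>v_0}\|_2^2\le(s/M)^{v_0}\le s^{-21}.
$$

So $|(\Psi^J)_{>v_0}|\le s^{-10}/8$ with probability $1-o(1)$.

For $J=\emptyset$ we have $\Psi=\Psi_{>v_0}$, so this bounds $\Psi$ under the null law. For $|J|=\kappa$ we have $E\Psi^J=\Delta$, so $\|(\Psi^J)_{\le v_0}\|_2\ge|\Delta|$. By (4) and the Paley–Zygmund inequality, $|(\Psi^J)_{\le v_0}|\ge|\Delta|/2$ with probability at least a constant $c>0$. Thus $|\Psi|\ge3s^{-10}/8$ with probability at least $c-o(1)$ under the planted law.

Finally, hard-wire the polynomially many coefficients of $\phi_{\le v_0}$. Since $\phi_{>v_0}$ is polynomially bounded, sampling $\iota$ estimates $\Psi$ within $s^{-10}/16$, with high probability and in polynomial size. Comparing the absolute value of the estimate with $s^{-10}/4$ contradicts A2. ∎

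**A Markov chain.** Put

$$
\tau=\log\frac{1-q}{p-q},\qquad p_t=q+(p-q)e^{\tau-t},\qquad\lambda=\frac{\log^2s}{\rho}.
$$

Then $p_t\in[p,1]$ for $0\le t\le\tau$. For each pair $e$, define

$$
\eta_e(t,X)=-\lambda\sum_{S\ni e,\ v(S)\le v_0}\frac{\hat h^{p_t}(S)}{|S|}\chi_{S\setminus\{e\}}(X),
\qquad\text{so that}\qquad\sum_e\eta_e\chi_e=-\lambda h^{p_t}_{\le v_0}. \tag{8}
$$

A tilde denotes clipping to absolute value at most $\min(q,1-q)$. Start from $X(0)\sim Q$, and run the following moves until time $\tau$.

- At rate $\lambda$, apply a planting of strength $p_t$.
- For each pair $e$, at rate one, redraw $e$ with edge probability $q+\sigma\tilde\eta_e(t,X)$. This probability lies in $[q/2,(1+q)/2]$.

Let $\mathcal B$ record the times and sets of the plantings. The *color* of a node is the last planting that contains it. Call $\mathcal B$ *good* if every node has a color, there are at most $2\tau\lambda$ plantings, and each has at most $2\rho s$ nodes. A node is uncolored with probability $e^{-\tau\log^2s}$. Together with Poisson and hypergeometric tail bounds, this shows that $\mathcal B$ is good except with negligible probability.

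**Lemma S.4.** Assume A2 and fix a polynomial size bound. For large $s$, every circuit $\phi$ within that bound and every $t\le\tau$ satisfy $|E\phi(X(t))-E_Q\phi|\le s^{-9}$.

*Proof.* Since $s\rho^2\le1$, (7) gives

$$
\|\eta_e\|_2^2\le C\lambda^2\sum_{v=2}^{v_0}s^{v-2}\rho^{2v}\le C\lambda^2\rho^4=C\rho^2\log^4s. \tag{9}
$$

By (4), $E_Q|\tilde\eta_e-\eta_e|$ is negligible.

The function $\tilde\eta_e$ does not depend on $X_e$. Hence redrawing $e$ sends $Q$ to the density $1+\tilde\eta_e\chi_e$. By (8), the generator $\mathcal L_z$ at time $z$ satisfies

$$
E_Q[\mathcal L_zF]=\lambda E_Q[h^{p_z}_{>v_0}F]+\text{a negligible term},
$$

uniformly over $z$ and functions $0\le F\le1$.

Take $F_z(X)=E[\phi(X(t))\mid X(z)=X]$. The chain makes at most $s^3$ moves, except with negligible probability, and each move can be simulated in polynomial size. So Lemma S.3 applies to $F_z$, up to negligible error. The backward equation gives

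$$
|E\phi(X(t))-E_Q\phi|=\Big|\int_0^tE_Q[\mathcal L_zF_z]\,dz\Big|\le2\tau\lambda s^{-10}\le s^{-9}.\qquad∎
$$

For $i\in[s]$, let $W$ consist of $\mathcal B$ and the graph induced by $X(\tau)$ on $[i-1]$. Let $\xi$ list the edges of $X(\tau)$ from $i$ to $[i-1]$, and let $\nu(\cdot\mid W)$ be its conditional law. Let $\mu(\cdot\mid W)$ be the product law with edge probability $p$ when both ends have the same color, and $q$ otherwise. Put $L=s^{\delta/4}$.

**Lemma S.5.** Under A2, $P\{\nu(\xi\mid W)>4L^2\mu(\xi\mid W)\}=O(s^{-7})$, uniformly in $i$.

*Proof.* *Step 1: a chain that ignores node $i$.* Define $\eta^{(i)}_e$ by deleting from (8) all $S$ with $i\in V(S)$. In particular, $\eta^{(i)}_e=0$ if $i\in e$. Let $P^{(i)}$ be the law of the chain run with $\tilde\eta^{(i)}_e$.

Under $P^{(i)}$, and given $\mathcal B$, the pairs at $i$ evolve independently of each other and of all other pairs. If $i$ and $j$ share a color planted at time $t$, their final edge probability is $q+(p_t-q)e^{-(\tau-t)}=p$. Otherwise the last planting that meets $\{i,j\}$, if there is one, contains only one of them, and the probability is $q$. Thus $\xi$ has conditional law $\mu$ under $P^{(i)}$.

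*Step 2: the two chains have close rates.* Put $R(t,X)=\sum_e(\tilde\eta_e-\tilde\eta^{(i)}_e)^2\le s^2$. Counting as in (9), $\|\eta_e-\eta^{(i)}_e\|_2^2$ is at most $C\lambda^2\rho^4$ if $i\in e$, and at most $C\lambda^2\rho^6$ otherwise. Clipping is a contraction. So (4) and Minkowski's inequality give, under $Q$ and for every fixed $a\ge1$,

$$
\|R\|_a\le C_a\lambda^2(s\rho^4+s^2\rho^6)\le C_a's^{-2\delta}\log^4s .
$$

Hence $Q(R>s^{-\delta})$ is negligible. Since $R$ is efficiently computable, Lemma S.4 gives $P\{R(t,X(t))>2s^{-\delta}\}\le2s^{-9}$ for all $t\le\tau$. Therefore $E\int_0^\tau R\,\mathbf 1\{R>2s^{-\delta}\}\,dt\le2\tau s^{-7}$, and Markov's inequality yields

$$
P\Big\{\int_0^\tau R\,dt>1\Big\}=O(s^{-7}). \tag{10}
$$

*Step 3: the likelihood ratio.* Let $Z_t=dP^{(i)}/dP$ on the history up to time $t$, including all move times. It changes only when a pair $e$ is redrawn by the second kind of move. It is then multiplied by a ratio of Bernoulli probabilities. This ratio has conditional mean one, lies in $[1/C,C]$, and differs from one by $O(|\tilde\eta_e-\tilde\eta^{(i)}_e|)$.

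By Taylor's theorem, for each fixed real $a$, the conditional $a$th moment of the ratio is at most $1+C_a(\tilde\eta_e-\tilde\eta^{(i)}_e)^2$. Thus $Z_t^a\exp\{-C_a\int_0^tR\}$ is a nonnegative supermartingale.

Let $T$ be the first time that $Z_t$ leaves $[1/L,L]$. The maximal inequality with $a=\pm28/\delta$, together with (10), gives

$$
P(T\le\tau)=O(s^{-7}),\qquad P^{(i)}(T\le\tau)=E[Z_T;\,T\le\tau]=O(Ls^{-7}). \tag{11}
$$

The second bound uses $Z_T\le CL$.

*Step 4: conditioning.* Put $Z'=E[Z_\tau\mid W]$ and $Z''=E[Z_\tau\mid W,\xi]$. By Step 1, $\nu/\mu=Z'/Z''$.

Since $Z''\ge L^{-1}P(Z_\tau\ge1/L\mid W,\xi)$, we have $P\{Z''<1/(2L)\}\le2P(Z_\tau<1/L)$. For the event $\mathcal E=\{Z'>2L\}$,

$$
2LP(\mathcal E)\le P^{(i)}(\mathcal E)\le LP(\mathcal E)+P^{(i)}(Z_\tau>L).
$$

By (11), both exceptional events have probability $O(s^{-7})$. Outside them, $\nu/\mu\le4L^2$. ∎

**Extracting the blocks.** While at least $2K\sqrt s$ nodes of the SBM are unused, build a block of size $s$ as follows.

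Draw $\mathcal B$ conditioned to be good. It has at most $2\tau\lambda\le K$ colors. Assign them to distinct communities, giving larger color classes to communities with more unused nodes. Each class has at most $\sqrt s$ nodes. So this sorted assignment keeps the unused counts of any two communities within $\sqrt s$ of each other. In particular, every community has at least $\sqrt s$ unused nodes when a block is started.

For $i=1,\ldots,s$, try up to $\lceil L^3\rceil$ unused nodes from the community assigned to the color of $i$. Never try a node twice for the same block. Expose the edges $\xi$ from the candidate to the $i-1$ nodes already chosen, and accept it with probability

$$
\min\Big\{1,\frac{\nu(\xi\mid W)}{4L^2\mu(\xi\mid W)}\Big\}.
$$

If all candidates fail, take the last one. A community needs at most $2\rho s\lceil L^3\rceil\le\sqrt s$ candidates, so there are enough.

Every exposed pair has an endpoint in the block being built. As in Section S.3, the edges of a new candidate are therefore unexposed, and they have law $\mu$ given the past.

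Let $\zeta(W)$ be the $\nu$-probability that $\nu>4L^2\mu$. An accepted candidate has law proportional to $\min(\nu,4L^2\mu)$, which is within $\zeta(W)$ of $\nu$. If $\zeta(W)\le1/2$, all candidates fail with probability at most $e^{-L/8}$. So the total variation error of one step is at most $2\zeta(W)+e^{-L/8}$. Couple the steps successively with $X(\tau)$. By Lemma S.5, the block is within $O(s^{-6})$ of $X(\tau)$, conditionally on all earlier blocks.

When the procedure stops, every community has fewer than $3\sqrt s$ unused nodes. Deal them into $\lceil3\sqrt s\rceil$ blocks as in Step 3 of Section S.3. These blocks are exactly independent ER graphs with edge probability $q$, independent of the earlier blocks. The number and sizes of all blocks are deterministic, and the number is at most $n/s+\lceil3\sqrt s\rceil\le5n^{1/3}$.

Up to $O(s^{-5})$ in total variation, the blocks of size $s$ are independent copies of $X(\tau)$. Replace them by samples from $Q$ one at a time. The other blocks can be sampled in polynomial size. So, by Lemma S.4, each replacement changes the acceptance probability of an efficient test by $O(s^{-9})$. The total change is $o(1)$. ∎

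### S.5 Proof of Corollary 3.5

The true blocks are independent ER graphs. Hence the scan test and the test of Proposition 3.4 accept $\hat g(A,K)$ with probability tending to one.

For i), use Theorem 3.1 i) when $K\le\sqrt n/\ell^2$. Along the remaining values of $n$ we have $\beta=1/2$ and $k_{\rm ER}=In/(K\ell)\ge K/(1-\epsilon)^2$. Theorem 3.1 ii) then excludes every $k<K$.

For ii), first suppose $K\le\sqrt n$. Then $\beta=1/2$ and $(1+\epsilon)k_{\rm ER}\le K/(1+\epsilon)$, so Theorem 3.2 gives a deterministic $k<K$. If $K>\sqrt n$, use $k=N<K$ blocks, each with one node from every community. These blocks are exactly independent ER graphs.

Now take any consistent method, and change it only at this value of $k$. At that value, compute $\hat g(A,K)$, number its parts by their smallest nodes, and use them as the communities in the construction. If their sizes are unequal, return any partition into $k$ blocks. The new method is still consistent. Every level $\alpha$ test accepts its partition into $k$ blocks with probability at least $1-\alpha-o(1)$, and then $\hat K\le k<K$.

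Part iii) follows in the same way from Proposition 3.4 and Theorem 3.3. ∎

## References

[1] Arias-Castro, E. and Verzelen, N. (2014). Community detection in dense random networks. *Annals of Statistics* 42.

[2] Balister, P., Bollobás, B., Sahasrabudhe, J. and Veremyev, A. (2019). Dense subgraphs in random graphs. *Discrete Applied Mathematics* 260. arXiv:1803.10349.

[3] Bapst, V., Coja-Oghlan, A. and Efthymiou, C. (2017). Planting colourings silently. *Combinatorics, Probability and Computing* 26. arXiv:1411.0610.

[4] Bickel, P. J. and Sarkar, P. (2016). Hypothesis testing for automated community detection in networks. *Journal of the Royal Statistical Society B* 78.

[5] Bollobás, B. (1988). The chromatic number of random graphs. *Combinatorica* 8.

[6] Chen, Y. and Xu, J. (2016). Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices. *Journal of Machine Learning Research* 17.

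[7] Grimmett, G. R. and McDiarmid, C. J. H. (1975). On colouring random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society* 77.

[8] Hajek, B., Wu, Y. and Xu, J. (2015). Computational lower bounds for community detection on random graphs. *COLT*. arXiv:1406.6625.

[9] Hirahara, S. and Shimizu, N. (2024). Planted clique conjectures are equivalent. *STOC*.

[10] Holland, P. W., Laskey, K. B. and Leinhardt, S. (1983). Stochastic blockmodels: first steps. *Social Networks* 5.

[11] Hu, J., Zhang, J., Qin, H., Yan, T. and Zhu, J. (2021). Using maximum entry-wise deviation to test the goodness of fit for stochastic block models. *Journal of the American Statistical Association* 116. arXiv:1703.06558.

[12] Jha, C., Li, M. and Barnett, I. (2025). Multiple hypothesis testing to estimate the number of communities in stochastic block models. arXiv:2507.15471.

[13] Jin, J., Ke, Z. T., Luo, S. and Wang, M. (2023). Optimal estimation of the number of network communities. *Journal of the American Statistical Association* 118.

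[14] Kothari, P. K., Vempala, S. S., Wein, A. S. and Xu, J. (2023). Is planted coloring easier than planted clique? *COLT*. arXiv:2303.00252.

[15] Lei, J. (2016). A goodness-of-fit test for stochastic block models. *Annals of Statistics* 44.

[16] Nagda, A. and Raghavendra, P. (2025). On optimal distinguishers for planted clique. arXiv preprint.

[17] O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

[18] Rush, C., Skerman, F., Wein, A. S. and Yang, D. (2023). Is it easier to count communities than find them? *ITCS*. arXiv:2212.10872.

[19] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[20] Wu, Q. and Hu, J. (2024). A spectral based goodness-of-fit test for stochastic block models. *Statistics and Probability Letters*. arXiv:2303.14508.

[21] Wu, Y., Ding, X., Zhang, J., Lan, W. and Tsai, C.-L. (2026). A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.
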